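# Certifying Sample Convergence with Kernel Stein Discrepancies: The Exact Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel Stein discrepancies (KSDs) are widely used to assess and construct samples from unnormalized targets. This use presumes that a vanishing KSD forces the samples to converge. For targets with Gaussian-like tails, the presumption is known to hold in one dimension and for slowly decaying inverse multiquadric kernels. It is known to fail for rapidly decaying kernels in three or more dimensions. Dimension two and an intermediate range of decay rates have remained unresolved. We close these gaps with an integral test that is necessary and sufficient for a KSD to control weak convergence, or convergence of moments of a given order. We also determine exactly how small the KSD of an $n$-point sample must be to certify convergence. For Gaussian and Matérn kernels, the answer is $o((\log n)^{-1/2})$ when $d=2$ and $o(n^{1/d-1/2})$ when $d\ge3$. These thresholds exceed the Monte Carlo rate, so Stein points and KSD tests built on such kernels are consistent in every dimension.

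## 1 Introduction

When a target distribution $P$ is known only up to normalization, it is hard to tell whether a sample approximates it well. Stein discrepancies [1] answer this need by averaging, over the sample, test functions that have mean zero under $P$. Drawing the test functions from a reproducing kernel Hilbert space gives the kernel Stein discrepancy (KSD), which has a closed form [2–5]. KSDs now serve as goodness-of-fit statistics [3, 4] and as objectives for selecting and thinning points [6, 7].

These applications rely on *convergence control*: if the KSD tends to zero, the samples should converge to $P$. Gorham and Mackey [5] studied this property for distantly dissipative targets with Lipschitz score and established three facts.

- When $d=1$, translation-invariant $C^2$ kernels with non-vanishing Fourier transform control weak convergence.
- In every dimension, the inverse multiquadric (IMQ) kernel $(1+|x-y|^2)^{-\beta}$ does so for $0<\beta<1$.
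- When $d\ge3$ and $P$ is standard Gaussian, control fails if the kernel and its derivatives decay as $o(|x-y|^{-2d/(d-2)})$.

These results leave open the Gaussian and Matérn kernels in the plane. They also leave open the IMQ kernels with $\beta\ge1$ when $d=2$, and with $1\le\beta\le d/(d-2)$ when $d\ge3$. Nor do they say what a small KSD reveals about a sample when control fails.

We resolve these questions with one integral, determined by the low frequencies of the kernel and the growth of the score. Its finiteness is equivalent to convergence control, and it diverges in all the open cases above. A truncation of the same integral gives the exact tolerance at which the KSD of an $n$-point sample certifies convergence. Section 2 formulates the two problems, and Section 3 solves them. Section 4 gives applications to kernel choice, moment control, point selection and testing. Related work is discussed in Section 5, and the proofs are in the appendix.

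**Notation.** We write $|x|$ for the Euclidean norm, $\langle x\rangle=(1+|x|^2)^{1/2}$, and $\hat f(\xi)=\int e^{-i\xi\cdot x}f(x)\,dx$. The total mass of a measure $\mu$ is $|\mu|$. The constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on the dimension, the target, the kernel and the moment order $m$.

## 2 Convergence Control for Samples

Consider a target $P$ on $\mathbb R^d$ with a positive $C^1$ density $p$ and score $s=\nabla\log p$.

**Assumption 1 (Target).** There are $q,\kappa,L>0$ such that, for all $x$,
$$x\cdot s(x)\le L-\kappa|x|^{1+q}\qquad\text{and}\qquad |s(x)|\le L\langle x\rangle^q.$$

Every distantly dissipative target with Lipschitz score satisfies this with $q=1$. Examples include Gaussians and logistic regression posteriors under Gaussian priors.

The Langevin Stein operator [1] acts on vector fields by $\mathcal T_Pg=s\cdot g+\nabla\cdot g$. Let $k$ be a kernel with reproducing kernel Hilbert space (RKHS) $\mathcal H_k$. The KSD of a probability measure $Q$ is
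$$\mathcal S(Q)=\sup\Big\{\Big|\int\mathcal T_Pg\,dQ\Big|\;:\;\sum_{i=1}^d\|g_i\|_{\mathcal H_k}^2\le1,\ \ \mathcal T_Pg\in L^1(Q)\Big\}.$$
For finitely supported $Q$, this is the usual closed-form KSD.

**Assumption 2 (Kernel).** For some $\gamma\in\mathbb R$,
$$k(x,y)=\langle x\rangle^\gamma\,\Phi(x-y)\,\langle y\rangle^\gamma,\qquad \Phi(x)=\int e^{i\xi\cdot x}\rho(\xi)\,d\xi,$$
where $\rho$ is even, $\int\langle\xi\rangle^2\rho(\xi)\,d\xi<\infty$, and the following hold.

1. On each bounded set, $\rho$ is bounded below by a positive constant.
2. For some $M$, we have $\rho(\xi)\le M$ when $|\xi|\ge1$, and $\rho(\xi)\le M\rho(\xi')$ when $0<|\xi'|\le|\xi|\le1$.

The choice $\gamma=0$ gives translation-invariant kernels, and $\gamma\ne0$ gives tilted kernels as in [8]. The assumption holds for every integrable $\Phi\in C^2$ with positive Fourier transform, radial or not, because $\rho$ is then bounded and continuous. This covers Gaussian kernels and Matérn kernels of smoothness greater than one. It also holds for every $C^2$ scale mixture of Gaussians, because $\rho$ is then radially decreasing. This covers all IMQ kernels. Both assumptions are in force unless we say otherwise.

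For $m\ge0$, we say that $Q_\ell$ *converges to $P$ in order $m$* if it converges weakly and
$$\lim_{R\to\infty}\limsup_{\ell\to\infty}\int_{|x|\ge R}|x|^m\,dQ_\ell=0.\tag{1}$$
Order $0$ is weak convergence. For $m\ge1$, this is convergence in the $m$-Wasserstein distance.

An *$n$-point sample* is a probability measure $\sum_{i=1}^nw_i\delta_{x_i}$, with repeated points allowed. It is *equally weighted* if every $w_i=1/n$. We ask two questions.

**(i)** When does the KSD *control* convergence of order $m$? This means that $\mathcal S(Q_\ell)\to0$ implies convergence in order $m$ for every sequence of probability measures.

**(ii)** Which tolerances $(\epsilon_n)$ *certify* convergence of order $m$? This means that $Q_\ell$ converges in order $m$ whenever $n_\ell\to\infty$ and $Q_\ell$ is an $n_\ell$-point sample with $\mathcal S(Q_\ell)\le\epsilon_{n_\ell}$.

## 3 Thresholds for Convergence Control

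Under our assumptions, a sequence with vanishing KSD can fail to converge only by sending mass, or moment mass, to infinity. We therefore bound the cost of distant mass from below and from above, and then combine the bounds.

### 3.1 Identifying the Cost of Distant Mass

Define the exponent $b$ and the *profile* $\Lambda$ of the kernel by
$$b=q+\gamma-m,\qquad \Lambda(r)=r^2\int_{|\xi|\le1/r}|\xi|^2\rho(\xi)\,d\xi\quad(r\ge1).$$
We always have $r^{-d}\lesssim\Lambda(r)\le\Phi(0)$, and $\Lambda(r)\to0$ as $r\to\infty$. For $n\in\mathbb N\cup\{\infty\}$ and $R\ge1$, set
$$I_n(R)=\int_R^\infty\min\Big\{n,\frac1{\Lambda(r)}\Big\}\frac{dr}{r^{2b+1}},\qquad \tau_n=I_n(1)^{-1/2}.\tag{2}$$
When $b>0$, the thresholds $\tau_n$ are positive for finite $n$ and decrease to $\tau_\infty\ge0$.

To interpret (2), take $m=\gamma=0$. Spreading unit mass over $n$ points in a shell of radius $r$ costs about $r^{2q}(\Lambda(r)+1/n)$ in squared KSD. Mass can also be divided among shells of geometrically increasing radii. The best division adds the reciprocals of their costs, as for resistors in parallel, and this sum is of order $I_n(1)$.

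### 3.2 Lower Bounding the Discrepancy

Our first result bounds the tails of any sample in terms of its KSD and its number of points.

**Proposition 1 (KSD Tail Bound).** *Suppose $b>0$ and $R\ge1$. Every $n$-point sample $Q$ satisfies*
$$\int_{|x|\ge R}|x|^m\,dQ\le C\Big(R^{-b-1}+\mathcal S(Q)\sqrt{I_n(R)}\Big).$$
*If $I_\infty(1)<\infty$, the same bound holds with $n=\infty$ for every probability measure $Q$.*

The proof adapts its test functions to the sample. At moderate radii it uses broad functions that cover whole shells. At large radii it covers only the sample points, which is cheaper.

### 3.3 Upper Bounding the Discrepancy

We next construct off-target samples whose KSD is any prescribed fraction of $\tau_n$.

**Proposition 2 (Off-target Samples at the Threshold).** *Suppose $b>0$ and fix $\epsilon>0$. There are $n$-point samples $Q_n$ with $\mathcal S(Q_n)\le\epsilon\tau_n$ for all large $n$, no subsequence of which converges to $P$ in order $m$. If $m=0$, they can be taken equally weighted.*

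*If $m=0$ and $\tau_\infty=0$, there are also equally weighted $n$-point samples with $\mathcal S(Q_n)\lesssim\tau_n$ and $Q_n(K)\to0$ for every compact set $K$.*

### 3.4 Characterizing Control and Certification

The two bounds match, and together they answer both questions of Section 2.

**Theorem 3 (Integral Test for Convergence Control).** *For any $m\ge0$, the KSD controls convergence of order $m$ if and only if*
$$\int_1^\infty\frac{dr}{r^{2(q+\gamma-m)+1}\,\Lambda(r)}<\infty.$$

**Theorem 4 (Exact Certification Threshold).** *Suppose $0\le m<q+\gamma$. A nonnegative sequence $(\epsilon_n)$ certifies convergence of order $m$ if and only if $\epsilon_n=o(\tau_n)$. When $m=0$, the same equivalence holds if only equally weighted samples are considered.*

Both criteria depend on the target only through $q$. In particular, the answers are the same for all distantly dissipative targets with Lipschitz score.

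### 3.5 Extension to Nonstationary Kernels

The obstruction to control needs no spectral assumption. Recall that $k\in C^{(1,1)}$ if its derivatives of order at most one in each argument exist and are continuous.

**Theorem 5 (Failure at the Critical Decay Rate).** *Suppose Assumption 1 holds and $d\ge2q$. Let $k\in C^{(1,1)}$ be any positive semidefinite kernel with $|k(x,y)|\le C\langle x-y\rangle^{-2q}$. Then there are equally weighted samples $Q_\ell$ with $\mathcal S(Q_\ell)\to0$ whose supports eventually avoid every compact set.*

For $q=1$, this replaces the decay condition $o(|x-y|^{-2d/(d-2)})$ of [5] by $O(|x-y|^{-2})$. It also includes $d=2$, applies to every target in the class, and asks for no decay of derivatives. The exponent $2$ cannot be lowered, since IMQ kernels with $\beta<1$ control convergence.

## 4 Applications

### 4.1 Comparing Standard Kernels

We begin with weak convergence for targets with Gaussian-like tails.

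**Corollary 6 (Thresholds for Standard Kernels).** *If $q=1$ and $\gamma=m=0$, then $\tau_n$ has the following order as $n\to\infty$. The KSD controls weak convergence exactly when the entry is $1$.*

| Kernel | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| IMQ, $0<\beta<1$ | $1$ | $1$ | $1$ |
| IMQ, $\beta=1$ | $1$ | $(\log\log n)^{-1/2}$ | $(\log n)^{-1/2}$ |
| IMQ, $1<\beta<d/2$ | n/a | n/a | $n^{1/(2\beta)-1/2}$ |
| IMQ, $\beta=d/2>1$ | n/a | n/a | $n^{-1/2}(n\log n)^{1/d}$ |
| Gaussian, Matérn, or IMQ with $\beta>\max(1,d/2)$ | $1$ | $(\log n)^{-1/2}$ | $n^{1/d-1/2}$ |

Thus the sufficient range $\beta<1$ from [5] is also necessary in every dimension $d\ge2$.

### 4.2 Controlling Moments

The integral test also identifies which moments a KSD controls and how much tilting a kernel needs.

**Corollary 7 (Exact Moment Range).** *If $\Phi$ is Gaussian or Matérn, the KSD controls convergence of order $m$ if and only if $m<q+\gamma-d/2$. If $\Phi$ is IMQ, it does so if and only if $m<q+\gamma-\min(\beta,d/2)$.*

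For $q=1$, the default IMQ kernel, with $\beta=1/2$ and $\gamma=0$, controls exactly the orders $m<1/2$. A tilted Gaussian kernel controls weak convergence exactly when $\gamma>d/2-1$. For a density proportional to $e^{-|x|^4}$, we have $q=3$, and the untilted Gaussian kernel controls weak convergence exactly when $d\le5$.

### 4.3 Selecting Points

Point selection methods usually guarantee a KSD close to the Monte Carlo rate $n^{-1/2}$. Such a guarantee suffices for consistency even when the kernel fails the integral test.

**Corollary 8 (Near-Monte Carlo Rates Certify Convergence).** *Suppose $0\le m<q+\gamma$ and $0\le\delta<\min(b/d,1/2)$. Then every tolerance $\epsilon_n=O(n^{\delta-1/2})$ certifies convergence of order $m$. This conclusion does not require condition 2 of Assumption 2.*

As an example, consider greedy Stein points [6]. Given $x_1,\dots,x_{n-1}$, the method chooses $x_n$ to minimize $n^2\mathcal S(Q_n)^2$, where $Q_n=\frac1n\sum_{i\le n}\delta_{x_i}$. We allow a bounded additive optimization error at each step.

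**Corollary 9 (Consistency of Stein Points).** *Greedy Stein points converge to $P$ in every order $0\le m<q+\gamma$. In particular, they converge weakly in every dimension for untilted Gaussian, Matérn and IMQ kernels.*

### 4.4 Testing Goodness of Fit

Let $d_{\mathrm{BL}}(\mu,P)$ be the supremum of $|\int h\,d\mu-\int h\,dP|$ over $1$-Lipschitz functions with $|h|\le1$. When weak convergence control fails, alternatives at a fixed $d_{\mathrm{BL}}$ distance from $P$ can have arbitrarily small population KSD. The empirical KSD nevertheless detects them uniformly.

**Corollary 10 (Uniform Power of the KSD Test).** *Suppose $q+\gamma>0$ and fix $t,\epsilon>0$. Let $Q_n$ be the empirical measure of $n$ independent draws from $\mu$. The test that rejects when $n\mathcal S(Q_n)^2>t$ has level at most $C/t$. For all sufficiently large $n$,*
$$\sup_{\mu:\ d_{\mathrm{BL}}(\mu,P)>\epsilon}\ \Pr\big(n\mathcal S(Q_n)^2\le t\big)\le2e^{-n\epsilon^2/8}.$$

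No moment or tightness condition is imposed on the alternatives.

## 5 Discussion of Related Work

We have characterized when a KSD controls convergence and which finite-sample tolerances certify it. The closest work is [5], and we build on two of its ideas. One is to obtain tightness from a radial vector field in the RKHS. The other is to obtain counterexamples from widely dispersed points. Our lower bound lets the field depend on the sample, which keeps it informative when control fails. Our upper bound spreads mass over many level sets of the target, which reaches the critical cases. Summing over geometric scales is a classical device in capacity estimates such as Wiener's test [12].

Later work has enlarged the set of sufficient conditions; see [11] for a survey. Chen et al. [6] gave further kernels with convergence control, and Huggins and Mackey [8] obtained control by tilting. Barp et al. [9] characterized separation and the control of tight sequences, and gave sufficient conditions for tightness under general score growth. Our identification of limit points in Appendix D is a simple instance of the separation arguments in [5, 9]. Kanagawa et al. [10] showed that the standard IMQ KSD can fail to control moments and designed kernels that do. To our knowledge, neither the integral test nor the sharp threshold in terms of sample size has appeared before.

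Our results have three limitations. The constants depend on the dimension. The exact criteria require Assumptions 1 and 2, and so exclude scores whose growth exponent varies with direction. Finally, for $m>0$ we prove the threshold sharp among weighted samples only, and equally weighted samples may permit a larger tolerance.

## A Preliminaries

### A.1 A Spectral Form of the Discrepancy

Put
$$U=-\log p-\gamma\log\langle x\rangle,\qquad \tilde s=-\nabla U=s+\gamma x/\langle x\rangle^2.$$
After enlarging $L$, the field $\tilde s$ also satisfies the inequalities of Assumption 1. Integrating them along rays gives an $r_0\ge1$ such that
$$\frac{x}{|x|}\cdot\nabla U(x)\asymp|x|^q\quad\text{and}\quad U(x)\asymp|x|^{1+q}\qquad\text{for }|x|\ge r_0.\tag{3}$$
In particular, $P$ has moments of all orders.

Let $(\cdot,\cdot)_\rho$ and $\|\cdot\|_\rho$ be the inner product and norm of $L^2(\rho;\mathbb C^d)$. We use the standard spectral description of a translation-invariant RKHS. The space $\mathcal H_\Phi^d$ consists of the fields
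$$f(x)=\int e^{i\xi\cdot x}h(\xi)\rho(\xi)\,d\xi,\qquad h\in L^2(\rho;\mathbb C^d),\quad h(-\xi)=\overline{h(\xi)},$$
with norm $\|f\|_\Phi=\|h\|_\rho$. Multiplication by $\langle x\rangle^\gamma$ is an isometry from $\mathcal H_\Phi^d$ onto $\mathcal H_k^d$.

Call a real Schwartz field *band-limited* if its Fourier transform has compact support. By condition 1 of Assumption 2, every band-limited field lies in $\mathcal H_\Phi^d$, with
$$\|f\|_\Phi^2=(2\pi)^{-2d}\int|\hat f(\xi)|^2/\rho(\xi)\,d\xi.\tag{4}$$

Define $\Xi(x)(\xi)=\langle x\rangle^\gamma(\tilde s(x)-i\xi)e^{-i\xi\cdot x}$. For $f\in\mathcal H_\Phi^d$ as above,
$$\mathcal T_P(\langle\cdot\rangle^\gamma f)(x)=\langle x\rangle^\gamma(\tilde s\cdot f+\nabla\cdot f)(x)=(h,\Xi(x))_\rho,\qquad \|\Xi(x)\|_\rho\lesssim\langle x\rangle^{q+\gamma}.\tag{5}$$
For a finite measure $\mu$ that integrates $\|\Xi\|_\rho$, write $\Xi(\mu)=\int\Xi(x)\,d\mu(x)$. If $\mu$ is a probability measure, then (5) gives $\mathcal S(\mu)=\|\Xi(\mu)\|_\rho$.

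Suppose $\langle x\rangle^\gamma\mu$ has a $C^1$ density $v$, and that $v$, $\nabla v$ and $\tilde sv$ are integrable. Then
$$\Xi(\mu)=\widehat{\tilde sv-\nabla v}.\tag{6}$$
Taking $v=e^{-U}$ shows that $\Xi(P)=0$. We write $\sigma^2=\int\|\Xi\|_\rho^2\,dP$, which is finite.

If $Q_n$ is the empirical measure of $n$ independent draws from $\mu$, the bias–variance decomposition in $L^2(\rho)$ gives
$$\mathbb E\,\mathcal S(Q_n)^2\le\|\Xi(\mu)\|_\rho^2+\frac1n\int\|\Xi\|_\rho^2\,d\mu.\tag{7}$$

### A.2 A Dyadic Form of the Threshold

For integers $j\ge0$, define
$$\varphi_j=\inf_{0<|\xi|\le2^{-j}}\rho(\xi),\qquad a_j=2^{-j(d+2)}\varphi_j,\qquad A_j=\sum_{l\ge j}a_l,\qquad N_j=\Big\lceil\frac1{4^jA_j}\Big\rceil.$$
The sequence $\varphi_j$ is positive and nondecreasing. Assumption 2 gives
$$\rho\ge\varphi_j\ \text{ on }\{0<|\xi|\le2^{-j}\},\qquad \rho\lesssim\varphi_j\ \text{ on }\{|\xi|\ge2^{-j}\}.\tag{8}$$
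Hence the integral of $|\xi|^2\rho$ over $\{2^{-l-1}<|\xi|\le2^{-l}\}$ lies between $ca_l$ and $Ca_{l+1}$. Summing over $l\ge j$ shows that
$$A_j\asymp\int_{|\xi|\le2^{-j}}|\xi|^2\rho(\xi)\,d\xi<\infty.$$
Since $a_j\le2^{d+2}a_{j+1}$, we also have $A_j\asymp A_{j+1}$. Because $\Lambda$ is bounded, it follows that
$$N_j\asymp N_{j+1}\asymp\frac1{4^jA_j}\asymp\frac1{\Lambda(r)}\qquad\text{for }2^j\le r\le2^{j+1}.\tag{9}$$
Consequently, uniformly in $n$,
$$I_n(R)\asymp\sum_{j\ge j_0}4^{-jb}\min(n,N_j)\qquad\text{when }2^{j_0}\le R<2^{j_0+1}.\tag{10}$$

Finally, suppose $b>0$ and $0\le\delta<\delta'<\min(b/d,1/2)$. The bound $\Lambda(r)\gtrsim r^{-d}$ gives $\min\{n,1/\Lambda(r)\}\lesssim n^{1-2\delta'}r^{2\delta'd}$. Thus $I_n(1)=O(n^{1-2\delta'})$, and
$$n^{\delta-1/2}=o(\tau_n).\tag{11}$$

## B Proof of Proposition 1: KSD Tail Bound

Choose a nonzero real Schwartz function $\psi_0$ whose Fourier transform is supported in $\{|\xi|\le1/2\}$. Let $\psi$ be a positive multiple of $\psi_0^2*e^{-|\cdot|}$. Its Fourier transform is smooth and supported in the unit ball, so $\psi$ is Schwartz. It is positive, and $|\nabla\psi|\le\psi$ because $|\nabla e^{-|x|}|=e^{-|x|}$ almost everywhere. Choose the multiple so that $\psi\ge1$ on $\{|x|\le2\}$.

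**Lemma 11 (Drift Inequality).** *Let $\theta$ be a finite nonnegative combination of functions $\psi(t(\cdot-z))$ with $0<t\le1$ and $z\in\mathbb R^d$. Every probability measure $Q$ satisfies*
$$\int\theta(x)\langle x\rangle^{m+b+1}\,dQ\lesssim\|\theta\|_\infty+\|x\theta\|_\Phi\,\mathcal S(Q).$$

**Proof.** The field $f=-x\theta$ is band-limited, and $|\nabla\theta|\le\theta$. By (5),
$$\begin{aligned}\mathcal T_P(\langle\cdot\rangle^\gamma f)&=\langle x\rangle^\gamma\big(-(x\cdot\tilde s)\,\theta-d\,\theta-x\cdot\nabla\theta\big)\\&\ge\theta\,\langle x\rangle^\gamma\big(\kappa|x|^{1+q}-L-d-|x|\big)\\&\ge\theta\,\big(c\langle x\rangle^{1+q+\gamma}-C\big).\end{aligned}$$
The last step uses $q>0$ outside a fixed ball and boundedness inside it. The left side is a bounded function, so its $Q$-integral is at most $\|f\|_\Phi\mathcal S(Q)$. Since $1+q+\gamma=m+b+1$, the claim follows. ∎

Fix $j_0$ with $2^{j_0}\le R<2^{j_0+1}$. Let $J$ be the least $j\ge j_0$ with $N_j>n$, and put $J=\infty$ if there is none. We treat the radii below and above $2^J$ separately.

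### B.1 Covering Whole Shells

Set $\lambda_j=2^{-j(b+1)}/A_j$ for $j_0\le j<J$, and $\lambda_j=0$ otherwise. Define
$$c_l=a_l\sum_{j\le l}\lambda_j,\qquad \theta_K(x)=\sum_{l=0}^Kc_l\,\psi(2^{-l}x),$$
and let $\theta_\infty$ be the increasing limit of $\theta_K$. First,
$$\|\theta_K\|_\infty\lesssim\sum_lc_l=\sum_j\lambda_jA_j\lesssim R^{-b-1}.\tag{12}$$
Second, if $j_0\le j<J$ and $2^j\le|x|<2^{j+1}$, then
$$\theta_\infty(x)\ge\sum_{l\ge j}c_l\ge\lambda_jA_j\ge|x|^{-b-1}.\tag{13}$$

To bound the RKHS norm, let $f_l(x)=x\,\psi(2^{-l}x)$. By scaling, $|\hat f_l|\lesssim2^{l(d+1)}\mathbf 1\{|\xi|\le2^{-l}\}$. For $l\le l'$, equations (4) and (8) and the inequality $\varphi_l\le\varphi_{l'}$ give
$$|(f_l,f_{l'})_\Phi|\lesssim\frac{2^{(l+l')(d+1)}\,2^{-l'd}}{\varphi_{l'}}\le\frac{2^{-(l'-l)d/2}}{\sqrt{a_la_{l'}}}.$$
The matrix with entries $2^{-|l-l'|d/2}$ has bounded row sums, so $\|x\theta_K\|_\Phi^2\lesssim\sum_lc_l^2/a_l$. Expanding the square,
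$$\begin{aligned}\sum_l\frac{c_l^2}{a_l}=\sum_{i,j}\lambda_i\lambda_jA_{\max(i,j)}&\le2\sum_i\lambda_i\sum_{j\ge i}2^{-j(b+1)}\\&\lesssim\sum_{j_0\le i<J}\frac{4^{-i(b+1)}}{A_i}\le\sum_{j_0\le i<J}4^{-ib}N_i.\end{aligned}$$
In the last sum $N_i\le n$, so by (10) it is at most $CI_n(R)$.

Apply Lemma 11 to $\theta_K$ and let $K\to\infty$. Monotone convergence, (12) and (13) yield
$$\int_{2^{j_0}\le|x|<2^J}|x|^m\,dQ\lesssim R^{-b-1}+\mathcal S(Q)\sqrt{I_n(R)}.\tag{14}$$
This step holds for every probability measure $Q$. It proves the proposition when $J=\infty$, and in particular when $n=\infty$.

### B.2 Covering Individual Points

Suppose $J<\infty$, so that $Q$ has at most $n<\infty$ atoms. Among the atoms with $|x|\ge2^J$, choose a maximal subset $Z$ whose points are at mutual distance at least $1$. Define
$$\theta(x)=\sum_{z\in Z}|z|^{-b-1}\psi(x-z),\qquad B(x)=\sum_{z\in Z}\langle x-z\rangle\,\psi(x-z).$$
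Each atom with $|x|\ge2^J$ lies within distance $1$ of some $z\in Z$. For this $z$ we have $|z|\le2|x|$, so $\theta(x)\ge(2|x|)^{-b-1}$.

The separation of $Z$ and the rapid decay of $\psi$ give $\|B\|_\infty\lesssim1$. Also $\|B\|_{L^1}\lesssim n$, and hence $\|B\|_{L^2}^2\lesssim n$. For $z\in Z$ we have $|z|\ge 2^J\ge1$, and therefore $|x|\le2|z|\langle x-z\rangle$. It follows that
$$\|\theta\|_\infty\lesssim2^{-J(b+1)}\lesssim R^{-b-1},\qquad |x|\,\theta(x)\le2\cdot2^{-Jb}B(x).$$
The Fourier transform of $x\theta$ is supported in the unit ball, where $\rho\ge\varphi_0$ almost everywhere. By (4), Plancherel's theorem and (10),
$$\|x\theta\|_\Phi^2\lesssim4^{-Jb}n=4^{-Jb}\min(n,N_J)\lesssim I_n(R).$$
Lemma 11 now bounds $\int_{|x|\ge2^J}|x|^m\,dQ$ by a constant times the right side of (14). Adding the two bounds completes the proof. ∎

## C Proof of Proposition 2: Off-target Samples at the Threshold

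### C.1 Measures on Level Sets

The next two lemmas hold for every real value of $b$. The first uses only Assumption 1.

**Lemma 12 (Shell Measures).** *There is an integer $j_*\ge1$ and, for each $j\ge j_*$, a positive measure $\mu_j$ with the following properties.*

1. *The supports are compact and pairwise disjoint. On the support of $\mu_j$ we have $|x|\ge1$ and $|x|\asymp2^j$.*
2. *We have $\int|x|^m\,d\mu_j=1$. Consequently $|\mu_j|\le1$ and $|\mu_j|\asymp2^{-jm}$.*
3. *The measure $\langle x\rangle^\gamma\mu_j$ has a $C^1$ density $v_j$, and the field $F_j=\tilde sv_j-\nabla v_j$ satisfies $\|F_j\|_\infty\lesssim2^{j(b-d)}$ and $\int F_j\,dx=0$.*

**Proof.** Fix a smooth function $\chi\ge0$, compactly supported in $(1,2^{1+q})$, with $\chi\ge1$ on some nondegenerate interval. Put $\chi_j(u)=\chi(2^{-j(1+q)}u)$. For $j\ge j_*$ with $j_*$ large, (3) shows that the functions $\chi_j(U)$ have supports as in property 1.

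By (3), along each ray $U$ increases at a rate of order $2^{jq}$ through the support of $\chi_j$. Thus $\chi_j(U)\ge1$ on a radial interval of length at least $c2^j$, and $\int\chi_j(U)\,dx\asymp2^{jd}$.

Set $v_j=\chi_j(U)/Z_j$ and $\mu_j(dx)=\langle x\rangle^{-\gamma}v_j(x)\,dx$, with $Z_j$ chosen so that $\int|x|^m\,d\mu_j=1$. Then $Z_j\asymp2^{j(d+m-\gamma)}$. On the support, $|\tilde s|\lesssim2^{jq}$ and $|\nabla(\chi_j(U))|\lesssim2^{-j}$. Therefore $|F_j|\lesssim2^{jq}/Z_j\asymp2^{j(b-d)}$.

Finally, let $G_j(u)=\int_u^\infty\chi_j(u')\,du'$. Then $Z_jF_j=\nabla\big(G_j(U)-\chi_j(U)\big)$. This is the gradient of a compactly supported $C^1$ function, so its integral vanishes. ∎

**Lemma 13 (Discrepancy of a Shell Mixture).** *For every finitely supported nonnegative sequence $(u_j)_{j\ge j_*}$,*
$$\Big\|\Xi\Big(\sum_ju_j\mu_j\Big)\Big\|_\rho^2\lesssim\sum_{i\le j}u_iu_j\,2^{(i+j)(b+1)}A_j.$$

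**Proof.** By (6), $\Xi(\mu_j)=\hat F_j$. Since $F_j$ has integral zero, Lemma 12 gives
$$|\hat F_j(\xi)|\le|\xi|\int|x|\,|F_j|\,dx\lesssim|\xi|\,2^{j(b+1)}.$$
It also gives $\|F_j\|_{L^2}^2\lesssim4^{jb}2^{-jd}$.

Put $\varphi_{-1}=0$, $D_0=\mathbb R^d$, and $D_l=\{|\xi|<2^{1-l}\}$ for $l\ge1$. By (8), away from the origin,
$$\rho\lesssim\sum_{l\ge0}(\varphi_l-\varphi_{l-1})\,\mathbf 1_{D_l}.$$
On $D_l$, use the pointwise bound for the terms with $j<l$, of which there are none when $l=0$. For the terms with $j\ge l$, use Plancherel's theorem and the disjoint supports. This gives
$$\int_{D_l}\Big|\sum_ju_j\hat F_j\Big|^2d\xi\lesssim2^{-l(d+2)}\Big(\sum_{j<l}u_j2^{j(b+1)}\Big)^2+\sum_{j\ge l}u_j^2\,4^{jb}2^{-jd}.$$
Multiply by $\varphi_l-\varphi_{l-1}$ and sum over $l$. The first terms contribute at most
$$\sum_la_l\Big(\sum_{j<l}u_j2^{j(b+1)}\Big)^2\le\sum_{i,j}u_iu_j\,2^{(i+j)(b+1)}A_{\max(i,j)}.$$
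The second terms telescope to
$$\sum_ju_j^2\,4^{jb}2^{-jd}\varphi_j=\sum_ju_j^2\,4^{j(b+1)}a_j.$$
Since $a_j\le A_j$, both contributions satisfy the claimed bound. ∎

### C.2 Allocating Mass Across Shells

Assume $b>0$ and $\tau_\infty=0$. Distribute $n$ points among the shells $j\ge j_*$ in increasing order, giving shell $j$ capacity $N_j$. That is, choose $J$ and integers $n_j$ with sum $n$ such that $n_j=N_j$ for $j<J$, $1\le n_J\le N_J$, and $n_j=0$ for $j>J$. Define
$$W_n=\sum_j4^{-jb}n_j,\qquad u_j=\frac{4^{-jb}n_j}{W_n},\qquad \nu_n=\sum_ju_j\mu_j.$$
Then $\sum_ju_j=1$ and $|\nu_n|\le1$. We have both $W_n\ge4^{-j_*b}$ and $W_n\ge n4^{-Jb}$. Splitting the sum in (10) at $j_*$ and $J$ therefore gives
$$\tau_n^{-2}=I_n(1)\lesssim1+W_n+n4^{-Jb}\lesssim W_n.\tag{15}$$
By (9), $n_jA_j\lesssim4^{-j}$, so $u_j2^{j(b+1)}A_j\lesssim2^{-j(b+1)}/W_n$. Lemma 13 and (15) yield
$$\|\Xi(\nu_n)\|_\rho^2\lesssim\frac1{W_n}\sum_iu_i\,2^{i(b+1)}\sum_{j\ge i}2^{-j(b+1)}\lesssim\frac1{W_n}\lesssim\tau_n^2.\tag{16}$$
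Moreover, $W_n\to\infty$, so
$$u_j\le4^{-jb}N_j/W_n\to0\qquad\text{for each fixed }j.\tag{17}$$

### C.3 Equally Weighted Samples

We treat two cases together.

*Case 1: $m=0$ and $\tau_\infty=0$.* The measure $\nu_n$ of Section C.2 is a probability measure. By (5) and (15),
$$\int\|\Xi\|_\rho^2\,d\nu_n\lesssim\sum_ju_j4^{jb}=\frac n{W_n}\lesssim n\tau_n^2.$$
By (17), there are radii $R_n\to\infty$ such that the sets $E_n=\{|x|\ge R_n\}$ satisfy $\nu_n(E_n)\to1$.

*Case 2: $\tau_\infty>0$, with $m$ arbitrary.* Take instead $\nu_n=\delta_0$ and $E_n=\{0\}$. Since $\tau_n\ge\tau_\infty$, we again have $\|\Xi(\nu_n)\|_\rho^2\lesssim\tau_n^2$ and $\int\|\Xi\|_\rho^2\,d\nu_n\lesssim n\tau_n^2$.

In either case, fix $0<\eta\le1$. Let $Q_n$ be the empirical measure of $n$ independent draws from $(1-\eta)P+\eta\nu_n$. By (7) and $\Xi(P)=0$,
$$\mathbb E\,\mathcal S(Q_n)^2\le C(\eta\tau_n^2+1/n).$$
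By Markov's inequality, $\mathcal S(Q_n)^2$ is at most twice this bound with probability at least $1/2$. By Chebyshev's inequality, $Q_n(E_n)\ge\eta\,\nu_n(E_n)-n^{-1/4}$ with probability at least $3/4$. For each $n$, fix a realization with both properties.

For small enough $\eta$, (11) with $\delta=0$ gives $\mathcal S(Q_n)\le\epsilon\tau_n$ for all large $n$. We also have $\liminf_nQ_n(E_n)\ge\eta$. In Case 1, no subsequence is tight. In Case 2, every weak limit has an atom at the origin and so differs from $P$.

Taking $\eta=1$ in Case 1 proves the final assertion of the proposition.

### C.4 Weighted Samples

It remains to treat $m>0$ and $\tau_\infty=0$. For each $j$ with $n_j\ge1$, draw $n_j$ independent points from $\mu_j/|\mu_j|$ and give each the weight $u_j|\mu_j|/n_j$. The resulting measure $\nu_n'$ has at most $n$ atoms, mean $\nu_n$, and total mass $|\nu_n|$.

By independence and (5), the variance of $\Xi(\nu_n')$ is at most a constant times
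$$\sum_{j:\,n_j\ge1}\frac{u_j^2|\mu_j|^2}{n_j}\,4^{j(q+\gamma)}\lesssim\sum_{j:\,n_j\ge1}\frac{u_j^2\,4^{jb}}{n_j}=\frac1{W_n}.$$
Together with (16), this gives a realization with $\|\Xi(\nu_n')\|_\rho\lesssim\tau_n$.

In every realization, shell $j$ contributes at least $cu_j$ to the $m$th moment. Hence (17) gives
$$\liminf_{n\to\infty}\int_{|x|\ge R}|x|^m\,d\nu_n'\ge c\qquad\text{for every }R.\tag{18}$$

By (7), there is also an $n$-point sample $P_n$ with $\mathcal S(P_n)\le\sigma/\sqrt n$. For $n\ge2$ and $0<\eta\le1$, put $n'=\lfloor n/2\rfloor$ and
$$Q_n=(1-\eta|\nu_{n'}|)\,P_{n'}+\eta\,\nu_{n'}'.$$
This is an $n$-point sample. Since $n\le3n'$, definition (2) gives $\tau_{n'}\le\sqrt3\,\tau_n$. Therefore $\mathcal S(Q_n)\lesssim n^{-1/2}+\eta\tau_n$.

For small enough $\eta$, (11) gives $\mathcal S(Q_n)\le\epsilon\tau_n$ for all large $n$. By (18), every subsequence violates (1). ∎

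## D Proofs of Theorems 3 and 4: Control and Certification

**Lemma 14 (Identification of Limits).** *If $\mathcal S(Q_\ell)\to0$ and $Q_\ell$ converges weakly to a probability measure $\mu$, then $\mu=P$.*

**Proof.** For a band-limited field $f$, the function $\langle x\rangle^\gamma(\tilde s\cdot f+\nabla\cdot f)$ is bounded and continuous. Its $Q_\ell$-integral is at most $\|f\|_\Phi\mathcal S(Q_\ell)$ in absolute value. Hence
$$\int\langle x\rangle^\gamma(\tilde s\cdot f+\nabla\cdot f)\,d\mu=0.\tag{19}$$
Because $\tilde s$ grows at most polynomially, the left side is continuous in $f$ for the Schwartz topology. Band-limited fields are dense in that topology, so (19) holds for all $f\in C_c^\infty$. By mollification, it holds for all $f\in C_c^1$.

Take $f=e^UF$ with $F\in C_c^\infty$. Since $\langle x\rangle^\gamma e^U=1/p$, we obtain $\int(\nabla\cdot F)\,p^{-1}\,d\mu=0$. The locally finite measure $p^{-1}\mu$ thus has zero distributional gradient and is a multiple of Lebesgue measure. Normalization gives $\mu=P$. ∎

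**Proof of Theorem 3.** Suppose $I_\infty(1)<\infty$. Since $\Lambda$ is bounded, this forces $b>0$. If $\mathcal S(Q_\ell)\to0$, Proposition 1 with $n=\infty$ gives
$$\limsup_{\ell\to\infty}\int_{|x|\ge R}|x|^m\,dQ_\ell\lesssim R^{-b-1}.\tag{20}$$
This implies both (1) and tightness. Prokhorov's theorem and Lemma 14 then give weak convergence to $P$.

Conversely, suppose $I_\infty(1)=\infty$. If $b>0$, then $\tau_n\to0$, and Proposition 2 supplies a counterexample to control. If $b\le0$, take $Q_j=(1-|\mu_j|)P+\mu_j$. Lemma 13 and (9) give
$$\mathcal S(Q_j)^2\lesssim4^{j(b+1)}A_j\asymp4^{jb}\Lambda(2^j)\to0.$$
By Lemma 12, this sequence violates (1). ∎

**Proof of Theorem 4.** Suppose $\epsilon_n=o(\tau_n)$. Let $Q_\ell$ be $n_\ell$-point samples with $n_\ell\to\infty$ and $\mathcal S(Q_\ell)\le\epsilon_{n_\ell}$. Since $I_n(R)\le\tau_n^{-2}$, Proposition 1 again gives (20). Also $\mathcal S(Q_\ell)\to0$, because $\tau_n\le\tau_1$. Convergence in order $m$ follows as in the previous proof.

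If $\epsilon_n$ is not $o(\tau_n)$, there is an $\epsilon>0$ with $\epsilon_n\ge\epsilon\tau_n$ for infinitely many $n$. Along these $n$, the samples of Proposition 2 eventually meet the tolerance but do not converge in order $m$. They are equally weighted when $m=0$. ∎

## E Proof of Theorem 5: Failure at the Critical Decay Rate

Apply Lemma 12 with $\gamma=m=0$, so that $b=q$ and each $\mu_j$ is a probability measure. Let $\nu=\sum_ju_j\mu_j$ be a finite convex combination. Since $k\in C^{(1,1)}$, the elements of $\mathcal H_k$ are $C^1$, and integration by parts gives
$$\int\mathcal T_Pg\,d\nu=\sum_ju_j\int g\cdot F_j\,dx.$$
The reproducing property then yields
$$\mathcal S(\nu)^2=\sum_{i,j}u_iu_j\Gamma_{ij},\qquad \Gamma_{ij}=\iint k(x,y)\,F_i(x)\cdot F_j(y)\,dx\,dy.$$

Lemma 12 gives $\|F_i\|_{L^1}\lesssim2^{iq}$. There is a constant $D$ such that the supports of $F_i$ and $F_j$ are at distance at least $c2^j$ whenever $j>i+D$. For such pairs,
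$$|\Gamma_{ij}|\lesssim2^{(i+j)q}\,4^{-jq}=2^{-(j-i)q}.$$
For $i\le j\le i+D$, the condition $d\ge2q$ gives
$$|\Gamma_{ij}|\lesssim2^{iq}\,2^{j(q-d)}\int_{|z|\le C2^j}\langle z\rangle^{-2q}\,dz\lesssim2^{iq}\,2^{j(q-d)}\,j\,2^{j(d-2q)}\le j.$$
In all cases $|\Gamma_{ij}|\lesssim\sqrt{ij}\,2^{-|i-j|q}$, and therefore $\mathcal S(\nu)^2\lesssim\sum_jj\,u_j^2$.

Given $\ell\ge j_*$, choose $J$ so large that $H=\sum_{j=\ell}^J1/j\ge\ell$. Put $u_j=1/(jH)$ for $\ell\le j\le J$, and $u_j=0$ otherwise. Then $\mathcal S(\nu)^2\lesssim1/H\le1/\ell$, and $\nu$ is supported in $\{|x|\ge c2^\ell\}$.

Because $k\in C^{(1,1)}$, the functionals $g\mapsto\mathcal T_Pg(x)$ have uniformly bounded norm on the compact support of $\nu$. The bias–variance decomposition used in (7) therefore applies. It shows that some empirical measure $Q_\ell$ of sufficiently many draws from $\nu$ satisfies $\mathcal S(Q_\ell)^2\le\mathcal S(\nu)^2+1/\ell$. These samples have the required properties. ∎

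## F Proofs of Corollaries 6–10

**Proof of Corollaries 6 and 7.** For Gaussian and Matérn kernels, $\rho\asymp1$ on the unit ball, so $\Lambda(r)\asymp r^{-d}$.

For IMQ kernels, we use
$$(1+|x|^2)^{-\beta}=\frac1{\Gamma(\beta)}\int_0^\infty t^{\beta-1}e^{-t}e^{-t|x|^2}\,dt.$$
Taking Fourier transforms gives, for $0<|\xi|\le1$,
$$\rho(\xi)=c\int_0^\infty t^{\beta-1-d/2}e^{-t-|\xi|^2/(4t)}\,dt\asymp\int_{|\xi|^2/4}^1t^{\beta-1-d/2}\,dt.$$
Thus $\Lambda(r)\asymp r^{-\min(2\beta,d)}$ if $2\beta\ne d$, and $\Lambda(r)\asymp r^{-d}\log(2r)$ if $2\beta=d$.

Suppose $b>0$, and choose $r_n$ with $\Lambda(r_n)\asymp1/n$. For these profiles,
$$I_n(1)\asymp\int_1^{r_n}\frac{dr}{r^{2b+1}\Lambda(r)}+n\,r_n^{-2b}.$$

- If $\Lambda(r)\asymp r^{-\alpha}$, then $r_n\asymp n^{1/\alpha}$. The order of $I_n(1)$ is $1$, $\log n$ or $n^{1-2b/\alpha}$ according as $\alpha<2b$, $\alpha=2b$ or $\alpha>2b$.
- If $\Lambda(r)\asymp r^{-d}\log(2r)$, then $r_n\asymp(n\log n)^{1/d}$. The order of $I_n(1)$ is $1$, $\log\log n$ or $n(n\log n)^{-2b/d}$ according as $d<2b$, $d=2b$ or $d>2b$.

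Setting $b=1$ gives the table. By Theorem 3, control holds exactly when $b>0$ and $I_n(1)$ stays bounded. This gives the remaining claims. ∎

**Proof of Corollary 8.** The first statement follows from (11) and Theorem 4. If condition 2 of Assumption 2 is dropped, replace $\rho$ by $\min(\rho,\varphi_0)$. This density satisfies all of Assumption 2. The formula $\mathcal S(Q)=\|\Xi(Q)\|_\rho$ shows that the replacement does not increase the KSD of any finite sample, so the conclusion carries over. ∎

**Proof of Corollary 9.** We use the standard averaging argument for greedy approximation. Let $V_n=\sum_{i\le n}\Xi(x_i)$, so that $n^2\mathcal S(Q_n)^2=\|V_n\|_\rho^2$. Let $\Delta$ bound the optimization error. Since $\Xi(P)=0$,
$$\|V_n\|_\rho^2\le\int\|V_{n-1}+\Xi(x)\|_\rho^2\,dP(x)+\Delta=\|V_{n-1}\|_\rho^2+\sigma^2+\Delta.$$
Hence $\mathcal S(Q_n)^2\le(\sigma^2+\Delta)/n$, and Corollary 8 applies. ∎

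**Proof of Corollary 10.** When $\mu=P$, equation (7) and Markov's inequality bound the rejection probability by $\sigma^2/t$.

There is an $n_0$ such that, for $n\ge n_0$, every $n$-point sample $Q$ with $n\mathcal S(Q)^2\le t$ satisfies $d_{\mathrm{BL}}(Q,P)\le\epsilon/2$. Otherwise a sequence of exceptions would contradict Corollary 8 with $m=0$, since $d_{\mathrm{BL}}$ metrizes weak convergence.

Now suppose $d_{\mathrm{BL}}(\mu,P)>\epsilon$. Fix a $1$-Lipschitz function $h$ with $|h|\le1$ and $|\int h\,d\mu-\int h\,dP|>\epsilon$. For $n\ge n_0$, acceptance implies
$$\Big|\int h\,dQ_n-\int h\,d\mu\Big|>\epsilon/2.$$
By Hoeffding's inequality, this event has probability at most $2e^{-n\epsilon^2/8}$. ∎
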